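# Fenchel's duality theorem for nearly convex functions with thin domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka proved Fenchel's duality theorem for a proper nearly convex function $f$ and a proper nearly concave function $g$ in finite dimensions. They assumed that the relative interiors of the domains meet and that both epigraphs have non-empty relative interior. We impose the first assumption only on the closures of the domains and replace the other two by one boundedness condition. For arbitrary convexity constants, this condition is necessary and sufficient for strong duality to hold for all dilations and all qualified translations of the problem. It allows both domains to have Hausdorff dimension zero. For Borel functions we prove a zero-one law and a dimension theorem: if the domains, in $\mathbb R^n$ and $\mathbb R^m$, have dimensions $s$ and $t$ with $s+t>m$, then the qualification on their closures yields strong duality for $\inf[f-g\circ A]$, except for a set of matrices $A$ of dimension at most $mn+m-s-t$. The threshold is sharp, and the bound is attained when $0<s<n$ and $0<t<m$.

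**Keywords.** Fenchel duality, nearly convex functions, regularity conditions, Hausdorff dimension

**AMS subject classification (2020).** 26B25, 28A78, 49N15

## 1 Introduction

Fenchel's duality theorem ([17]) expresses the infimum of the difference of a convex and a concave function as the maximum of the difference of their conjugates. Boţ, Grad and Wanka ([2]) extended it to nearly convex functions, which satisfy the convexity inequality for one fixed weight only. This notion goes back to Green and Gustin ([10]) for sets and to Aleman ([1]) for functions.

The extension in [2] requires both epigraphs to have non-empty relative interior. This makes them *almost convex*, which means that each has a convex closure and contains the relative interior of that closure. Duality for almost convex functions was developed in [3] and [4]. It has been pursued in [11], [14] and [18], where such functions are themselves called nearly convex. An almost convex function on $\mathbb R^n$ agrees with a convex function on the relative interior of its domain. This theory therefore does not reach nearly convex functions whose domain has empty relative interior, or which are unbounded on every relatively open set.

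Our purpose is to prove duality for such functions, with no relation assumed between the constants of $f$ and $g$. The difference of the epigraphs then inherits no evident near convexity. We get around this by perturbing the problem with a dilation as well as the usual translation. For proper functions we obtain three results.

- Strong duality holds for all dilations and all qualified translations if and only if the optimal value is uniformly bounded above for an interval of dilations and, for each of them, on a set of translations of positive measure inside a fixed ball (Theorem 3.1). This strictly extends the main theorem of [2].
- For Borel functions, either almost every dilation gives strong duality for every qualified translation, or almost every perturbed problem is infeasible (Theorem 3.2).
- Above a sharp threshold for the Hausdorff dimensions of the domains of Borel functions, strong duality holds for all qualified translations and all but a small set of linear transformations (Theorems 4.2 and 5.1).

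The necessity in the first result concerns the whole family of perturbed problems. It is not claimed for a single problem.

Deriving regularity from boundedness on a set of positive measure is classical for one midpoint convex function (Bernstein–Doetsch and Ostrowski, see [13]). Passing from the value function to the dual problem is also standard ([4], [5]). The new tool is Lemma 2.3. The projection theorems used in Section 4 are quoted from [7], [15] and [16].

Section 2 contains the preliminaries and Section 3 the main theorem, with an example. Section 4 treats composition with a linear transformation, and Section 5 shows that the dimension estimates are sharp. Some conclusions follow.

## 2 Preliminaries

We write cl, ri, aff and conv for closure, relative interior, affine hull and convex hull. The closed ball of radius $R$ about the origin is $B(R)$, the adjoint of $A$ is $A^*$, and $\dim$ is Hausdorff dimension. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. Measure in an affine set means Lebesgue measure of the corresponding dimension, or counting measure if the set is a point.

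As in [2], notions attached to $f$ are taken in the convex sense and those attached to $g$ in the concave sense:

- $\operatorname{dom}f=\{f<+\infty\}$, $\operatorname{epi}f=\{(x,r):f(x)\le r\}$, $f^*(u)=\sup_x\{u^Tx-f(x)\}$;
- $\operatorname{dom}g=\{g>-\infty\}$, $\operatorname{epi}g=\{(z,r):g(z)\ge r\}$, $g^*(u)=\inf_z\{u^Tz-g(z)\}$.

A function is proper if its domain is non-empty and it is finite there.

**Definition 2.1.** Let $\alpha\in(0,1)$. A set $S$ is *$\alpha$-convex* if $\alpha S+(1-\alpha)S\subseteq S$. A function is *nearly convex* (*nearly concave*) with constant $\alpha$ if its epigraph in the convex (concave) sense is $\alpha$-convex.

The closure of an $\alpha$-convex set is convex ([1]). The result to be improved is the following.

**Theorem 2.1.** (Theorem 3.1 in [2]) *Let $f$ be proper nearly convex and $g$ proper nearly concave on $\mathbb R^n$. Assume*

*(i) $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$, (ii) $\operatorname{ri}(\operatorname{epi}f)\ne\emptyset$, (iii) $\operatorname{ri}(\operatorname{epi}g)\ne\emptyset$.*

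*Then*
$$\inf_{x\in\mathbb R^n}[f(x)-g(x)]=\max_{u\in\mathbb R^n}\{g^*(u)-f^*(u)\}.\tag{1}$$

We use Steinhaus' theorem (see [13]): in a Euclidean space, the sum of two measurable sets of positive measure has non-empty interior. The next facts are needed only in Sections 4 and 5.

**Theorem 2.2.**

*(a)* ([9, 2.10.25]) *If the sections of $E\subseteq\mathbb R^p\times\mathbb R^q$ over all points of a non-empty set $X\subseteq\mathbb R^p$ are non-empty and have dimension at least $b$, then $\dim E\ge\dim X+b$. In particular, $\dim(K\times L)\ge\dim K+\dim L$ for non-empty $K,L$.*

*(b)* (Marstrand, Mattila; [15, Chapter 5]) *Let $E\subseteq\mathbb R^p$ be Borel and $0<l<p$. The orthogonal projection of $E$ onto almost every $l$-dimensional subspace has dimension $\min\{l,\dim E\}$.*

*(c)* (Falconer [7]) *If moreover $\dim E>l$, the $l$-dimensional subspaces in which the projection of $E$ is null form a set of dimension at most $l(p-l)+l-\dim E$.*

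*(d)* ([16, Theorem 3.3], attributed there to Oberlin) *If $E\subseteq\mathbb R^n\times\mathbb R^n$ is Borel and $\dim E>2n-1$, the numbers $\tau$ for which $\{z-\tau x:(z,x)\in E\}$ is null form a set of dimension at most $2n-\dim E$.*

*(e)* ([8, Example 4.6]) *Suppose that in a Cantor construction each interval of level $k-1$ contains $m_k\ge2$ intervals of level $k$, separated by gaps of at least $\varepsilon_k$, where $0<\varepsilon_{k+1}<\varepsilon_k$. Then the limit set has dimension at least*
$$\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\varepsilon_k)}.$$

The first lemma is known (cf. [10]).

**Lemma 2.1.** *For each $\alpha\in(0,1)$ there is a countable dense subset $\Delta_\alpha$ of $(0,1)$ such that every $\alpha$-convex set is $\lambda$-convex for all $\lambda\in\Delta_\alpha$.*

**Proof.** Let $\Delta$ be the smallest $\alpha$-convex subset of $\mathbb R$ containing $0$ and $1$. It is countable and its closure is $[0,1]$. If $S$ is $\alpha$-convex, the set of $\lambda\in[0,1]$ with $\lambda S+(1-\lambda)S\subseteq S$ is $\alpha$-convex and contains $0$ and $1$. Hence it contains $\Delta$. Take $\Delta_\alpha=\Delta\cap(0,1)$. □

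Fix $\alpha,\beta\in(0,1)$. Let $\Gamma$ be the countable multiplicative group generated by the numbers $\lambda$ and $1-\lambda$ with $\lambda\in\Delta_\alpha\cup\Delta_\beta$. For every $\varepsilon>0$ the set
$$Q_\varepsilon=\{\lambda/\mu:\ \lambda\in\Delta_\alpha,\ \mu\in\Delta_\beta,\ \lambda<\varepsilon,\ \mu<\varepsilon\}\subseteq\Gamma$$
is dense in $(0,\infty)$.

**Definition 2.2.** A number $\tau>0$ is *recurrent* for $T\subseteq(0,\infty)$ if $T\cap\tau\gamma Q_\varepsilon\ne\emptyset$ for all $\gamma\in\Gamma$ and $\varepsilon>0$.

**Lemma 2.2.** *(a) If $\tau\Gamma\cap J\subseteq T$ for a non-empty open interval $J\subseteq(0,\infty)$, then $\tau$ is recurrent for $T$.*

*(b) If $T$ contains a measurable set of positive measure, then almost every $\tau>0$ is recurrent for $T$.*

**Proof.** Part (a) holds because $\tau\gamma Q_\varepsilon$ is dense and contained in $\tau\Gamma$.

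Part (b) is a form of Smítal's lemma ([13]). Let $P\subseteq\log T$ be measurable with positive measure, and put $D=\log(\gamma Q_{1/j})$. If the complement $N$ of $P-D$ had positive measure, then $P-N$ would contain an interval and hence a point of $D$. This contradicts the definition of $N$. Thus $T$ meets $\tau\gamma Q_{1/j}$ for almost every $\tau$. There are only countably many pairs $(\gamma,j)\in\Gamma\times\mathbb N$, so (b) follows. □

**Lemma 2.3.** *Let $C\subseteq\mathbb R^p$ be $\alpha$-convex and $D\subseteq\mathbb R^p$ be $\beta$-convex, both non-empty, and let $T\subseteq(0,R]$. Assume that for each $\sigma\in T$ the set $\sigma C-D$ contains a compact set $Z_\sigma\subseteq B(R)$ of positive measure in $\operatorname{aff}(\sigma C-D)$. If $\tau$ is recurrent for $T$, then*
$$\operatorname{ri}(\tau\operatorname{cl}C-\operatorname{cl}D)\subseteq\tau C-D.$$

**Proof.** Take a point $\tau c_0-d_0$ of the left-hand side, with $c_0\in\operatorname{cl}C$ and $d_0\in\operatorname{cl}D$. Replace $C$ by $C-c_0$ and $D$ by $D-d_0$. Since $T$ is bounded, the hypothesis persists with a larger $R$. We must now show that $0\in\tau C-D$.

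As $0\in\operatorname{cl}C\cap\operatorname{cl}D$, all the sets $\sigma C-D$ with $\sigma>0$ have the same affine hull, namely the linear span $W$ of $C\cup D$. Choose $\rho>0$ with
$$W\cap B(2\rho)\subseteq\tau\operatorname{cl}C-\operatorname{cl}D,$$
and put $\varepsilon=\min\{1/4,\rho/(2R)\}$.

Use recurrence twice, first with $\gamma=1$ and then with $\gamma=(1-\lambda_1)/(1-\mu_1)$. This gives $\lambda_1,\lambda_2\in\Delta_\alpha$ and $\mu_1,\mu_2\in\Delta_\beta$, all smaller than $\varepsilon$, such that
$$\sigma_1=\tau\frac{\lambda_1}{\mu_1}\in T,\qquad \sigma_2=\tau\frac{(1-\lambda_1)\lambda_2}{(1-\mu_1)\mu_2}\in T.$$
Put $a_1=\lambda_1$, $a_2=(1-\lambda_1)\lambda_2$ and $a_0=(1-\lambda_1)(1-\lambda_2)$. Define $b_1,b_2,b_0$ in the same way from $\mu_1,\mu_2$. Two applications of Lemma 2.1 give $a_0C+a_1C+a_2C\subseteq C$, and likewise $b_0D+b_1D+b_2D\subseteq D$. Since $\tau a_i=b_i\sigma_i$ for $i=1,2$, we obtain
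$$(\tau a_0C-b_0D)+b_1Z_{\sigma_1}+b_2Z_{\sigma_2}\subseteq\tau C-D.\tag{2}$$

By Steinhaus' theorem, $b_1Z_{\sigma_1}+b_2Z_{\sigma_2}$ contains a non-empty set $O$ that is open in $W$. Moreover, $O\subseteq B(2\varepsilon R)\subseteq B(\rho)$.

We have $a_0,b_0\ge1/2$, and the closures of $C$ and $D$ are convex and contain $0$. Therefore
$$-O\subseteq\tfrac12(\tau\operatorname{cl}C-\operatorname{cl}D)\subseteq\tau a_0\operatorname{cl}C-b_0\operatorname{cl}D\subseteq\operatorname{cl}(\tau a_0C-b_0D).$$
Being open in $W$, the set $-O$ meets $\tau a_0C-b_0D$. By (2), $0\in\tau C-D$. □

## 3 The duality theorem for thin domains

Throughout this section, $f:\mathbb R^n\to\overline{\mathbb R}$ is proper and nearly convex with constant $\alpha$, and $g:\mathbb R^n\to\overline{\mathbb R}$ is proper and nearly concave with constant $\beta$. For $\tau>0$ and $y\in\mathbb R^n$ consider the primal and dual values
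$$v(\tau,y)=\inf_x[\tau f(x)-g(\tau x-y)],\qquad d(\tau,y)=\sup_u\{u^Ty+g^*(u)-\tau f^*(u)\}.$$
They arise by dilating $\operatorname{epi}f$ and translating $\operatorname{epi}g$. The problem in (1) is the case $(\tau,y)=(1,0)$. The Young–Fenchel inequality gives $d\le v$, and $d(\tau,\cdot)$ is convex.

The primal problem is feasible exactly when $y$ belongs to $Y_\tau=\tau\operatorname{dom}f-\operatorname{dom}g$, a set with convex closure. Put $M_\tau=\operatorname{aff}Y_\tau$. All the sets $M_\tau$ are parallel to one subspace $V$. We call $y$ *qualified* if it lies in
$$\Omega_\tau=\operatorname{ri}(\operatorname{cl}Y_\tau)=\tau\operatorname{ri}(\operatorname{cl}\operatorname{dom}f)-\operatorname{ri}(\operatorname{cl}\operatorname{dom}g),$$
where the equality follows from Theorem 6.3 and Corollary 6.6.2 in [17]. For convex $f$ and concave $g$, the relation $0\in\Omega_1$ is Fenchel's classical condition.

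**Definition 3.1.** A number $\tau>0$ is *regular* if, for every $y\in\Omega_\tau$, one has $v(\tau,y)=d(\tau,y)$ and the supremum is attained. The common value $-\infty$ is allowed.

For $R>0$, let $T_R$ be the set of $\tau\in(0,R]$ such that $v(\tau,\cdot)<R$ on some compact subset of $M_\tau\cap B(R)$ of positive measure in $M_\tau$.

If $\tau$ is regular, then $\Omega_\tau\subseteq Y_\tau$. Indeed, $d(\tau,\cdot)<+\infty$ on $\operatorname{conv}Y_\tau$, which contains $\Omega_\tau$.

Call $(K,L)$ an *admissible pair* if $K$ and $L$ are non-empty bounded sets, $f$ is bounded above on $K$, and $g$ is bounded below on $L$. The inequality $v(\tau,\tau x-z)\le\tau f(x)-g(z)$ has the following consequence.

$(*)$ *Given an admissible pair and a bounded set $J\subseteq(0,\infty)$, there is an $R$ such that $T_R$ contains every $\tau\in J$ for which $\tau K-L$ contains a compact set of positive measure in $M_\tau$.*

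**Lemma 3.1.** *(a) If $\tau$ is recurrent for some $T_R$, then $\tau$ is regular.*

*(b) There is an $R$ such that every regular $\tau\in[1,2]$ belongs to $T_R$.*

**Proof.** (a) Let $C=\operatorname{epi}f$ and $D=\operatorname{epi}g$. For every $\sigma>0$,
$$v(\sigma,y)<r\ \Longrightarrow\ (y,r)\in\sigma C-D\ \Longrightarrow\ v(\sigma,y)\le r,\tag{3}$$
and $\operatorname{aff}(\sigma C-D)=M_\sigma\times\mathbb R$. If $\sigma\in T_R$ and $Z$ is a compact set as in Definition 3.1, then $Z\times[R,R+1]\subseteq\sigma C-D$. So Lemma 2.3 applies with $2R+1$ in place of $R$. For the convex set $E=\tau\operatorname{cl}C-\operatorname{cl}D$ it gives $\operatorname{ri}E\subseteq\tau C-D$.

The function $q(y)=\inf\{r:(y,r)\in E\}$ is convex, and $q\le v(\tau,\cdot)$. Since $Y_\tau\subseteq\operatorname{dom}q\subseteq\operatorname{cl}Y_\tau$, we have $\operatorname{ri}(\operatorname{dom}q)=\Omega_\tau$.

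Fix $y\in\Omega_\tau$. The section of $E$ over $y$ is an interval unbounded above. By Theorem 6.8 in [17], $(y,r)\in\operatorname{ri}E$ for all $r>q(y)$. Hence (3) gives $v(\tau,y)=q(y)<+\infty$.

If this value is $-\infty$, weak duality shows that every $u$ attains $d(\tau,y)=-\infty$. Otherwise $q$ is proper and has a subgradient $u$ at $y$, by Theorems 7.2 and 23.4 in [17]. For $x\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$ we then have
$$\tau f(x)-g(z)\ge q(\tau x-z)\ge v(\tau,y)+u^T(\tau x-z-y).$$
Rearranging and taking the infimum over $x$ and $z$ gives
$$u^Ty+g^*(u)-\tau f^*(u)\ge v(\tau,y).$$
Together with weak duality, this proves (a).

(b) Choose finite sets $X_0\subseteq\operatorname{dom}f$ and $Z_0\subseteq\operatorname{dom}g$ with the same affine hulls as these domains. Take $R\ge2$ such that $\|\tau x-z\|\le R$ and $\tau f(x)-g(z)<R$ for all $\tau\in[1,2]$, $x\in X_0$ and $z\in Z_0$.

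For $\tau\in[1,2]$, the polytope $P_\tau=\operatorname{conv}(\tau X_0-Z_0)$ lies in $B(R)\cap\operatorname{cl}Y_\tau$ and has affine hull $M_\tau$. Thus $\operatorname{ri}P_\tau\subseteq\Omega_\tau$. By weak duality and convexity, $d(\tau,\cdot)<R$ on $P_\tau$. If $\tau$ is regular, then $v(\tau,\cdot)<R$ on $\operatorname{ri}P_\tau$, so $\tau\in T_R$. □

We can now state the main result.

**Theorem 3.1.** *Let $f$ be proper nearly convex and $g$ proper nearly concave on $\mathbb R^n$, with arbitrary constants. The following are equivalent.*

*(a) For some $R>0$, the set $T_R$ contains a non-empty open interval.*

*(b) For every $\tau>0$ and every $y\in\Omega_\tau$,*
$$\inf_x[\tau f(x)-g(\tau x-y)]=\max_u\{u^Ty+g^*(u)-\tau f^*(u)\}.$$

*If both epigraphs are $F_\sigma$ sets, these are also equivalent to a condition on the domains alone:*

*(c) the set of $\tau>0$ for which $Y_\tau$ has positive measure in $M_\tau$ is non-meager.*

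**Proof.** Under (a), every $\tau>0$ is recurrent for $T_R$ by Lemma 2.2(a), so Lemma 3.1(a) gives (b). Conversely, (b) implies (a) by Lemma 3.1(b). It also implies (c), because then $\Omega_\tau\subseteq Y_\tau$ for all $\tau$.

Assume that the epigraphs are $F_\sigma$ and that (c) holds. Projecting compact exhaustions of the epigraphs, we obtain admissible pairs of compact sets $K_j\uparrow\operatorname{dom}f$ and $L_j\uparrow\operatorname{dom}g$. Let $\varphi_j(\tau)$ be the measure of $\tau K_j-L_j$ in $M_\tau$.

For fixed $x_0\in\operatorname{dom}f$ and $z_0\in\operatorname{dom}g$, this equals the measure in $V$ of the compact set $\tau(K_j-x_0)-(L_j-z_0)$. Any neighbourhood of this set contains the corresponding sets for all nearby $\tau$. Hence $\varphi_j$ is upper semi-continuous.

The set in (c) is the union of the sets $\{\varphi_j\ge1/j\}$, which are closed in $(0,\infty)$. One of them therefore contains a bounded open interval, and $(*)$ gives (a). □

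For the unperturbed problem we obtain the following.

**Corollary 3.1.** *Let $f$ be proper nearly convex and $g$ proper nearly concave on $\mathbb R^n$. Then (1) holds provided that*

*(i′) $\operatorname{ri}(\operatorname{cl}\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{cl}\operatorname{dom}g)\ne\emptyset$;*

*(ii′) for some admissible pair $(K,L)$ and all $\tau$ in some non-empty open subinterval of $(0,\infty)$, the set $\tau K-L$ contains a compact set of positive measure in $M_\tau$.*

**Proof.** By $(*)$, condition (ii′) implies (a) of Theorem 3.1. Condition (i′) says that $0\in\Omega_1$. □

**Remark 3.1.** Theorem 2.1 is a special case. Clearly (i) implies (i′). Under (ii) and (iii) there is an admissible pair consisting of a ball in $\operatorname{aff}(\operatorname{dom}f)$ and a ball in $\operatorname{aff}(\operatorname{dom}g)$. For this pair, $\tau K-L$ has interior points in $M_\tau$ for every $\tau>0$. Thus (ii) and (iii) imply the whole of statement (b), and (a) is the weakest hypothesis that does so.

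**Remark 3.2.** The conclusions extend to any proper functions $f_1\le f$ and $g_1\ge g$ whose epigraphs have the same closures as those of $f$ and $g$. Indeed, the conjugates and the sets $\Omega_\tau$ are unchanged, while the new primal value lies between $d$ and $v$. This recovers the duality theorem for almost convex $f_1$ and almost concave $g_1$ from [3]: take for $f$ and $g$ their restrictions to the relative interiors of their domains.

For Borel functions, feasibility alone decides the generic situation.

**Theorem 3.2.** *Let $f$ be proper nearly convex and $g$ proper nearly concave on $\mathbb R^n$, both Borel measurable. Exactly one of the following holds.*

*(a) Almost every $\tau>0$ is regular.*

*(b) For almost every $\tau>0$, one has $v(\tau,y)=+\infty$ for almost every $y\in M_\tau$.*

**Proof.** The alternatives exclude each other, since $\Omega_\tau\subseteq Y_\tau$ for regular $\tau$.

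Fix $x_0\in\operatorname{dom}f$ and $z_0\in\operatorname{dom}g$, and write the points of $M_\tau$ as $y=\tau x_0-z_0+w$ with $w\in V$. For $R\in\mathbb N$ let
$$S_R=\{(\tau,w)\in(0,R]\times V:\ \|y\|\le R,\ v(\tau,y)<R\}.$$
This is the projection of a Borel set of triples $(\tau,w,x)$. It is therefore analytic, and so Lebesgue measurable.

If all the sets $S_R$ are null, Fubini's theorem gives (b). Otherwise some $S_R$ contains a compact set of positive measure. The values of $\tau$ over which this compact set has a section of positive measure form a measurable subset of $T_R$ of positive measure. Lemmas 2.2(b) and 3.1(a) give (a). □

The next example uses the classical device of splitting digits into alternate blocks.

**Example 3.1.** Put $r_k=2^{-k!}$ and $D_k=r_{k+1}\mathbb Z\cap[-2r_k,2r_k]$ for $k\ge1$. Consider the compact symmetric sets
$$K=\Big\{\sum_{k\text{ odd}}e_k:e_k\in D_k\Big\},\qquad L=\Big\{\sum_{k\text{ even}}e_k:e_k\in D_k\Big\}.$$
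Let $\tau\in(1/2,1)$. Every number of modulus at most $r_k$ is within $r_{k+1}$ of $\tau D_k$, and also within $r_{k+1}$ of $-D_k$. Choosing the $e_k$ successively gives $[-1/2,1/2]\subseteq\tau K-L$.

For odd $k$, the set $K$ is covered by at most $5/r_{k+1}$ intervals of length $8r_{k+2}=8r_{k+1}^{k+2}$. The same holds for $L$ and even $k$. Hence all Cartesian powers of $K$ and of $L$ have dimension zero.

For any $\alpha,\beta\in(0,1)$, let $F$ be the smallest $\alpha$-convex set containing $K$, and $G$ the smallest $\beta$-convex set containing $L$. These are countable unions of linear images of such powers, so $\dim F=\dim G=0$. Their closures are intervals with $0$ in the interior.

Take any convex $\phi:\mathbb R\to\mathbb R$ and concave $\psi:\mathbb R\to\mathbb R$. Corollary 3.1 gives (1) for $f=\phi+\delta_F$ and $g=\psi-\delta_G$. All three conditions of Theorem 2.1 fail, and neither epigraph is almost convex.

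There are real-valued examples too. The rational spans of $K$ and $L$ have dimension zero. So there are discontinuous additive functions $a$ and $b$ vanishing on $K$ and $L$, respectively. Corollary 3.1 applies to $f=\phi+|a|$ and $g=\psi-|b|$, although both are unbounded on every interval.

## 4 The case of composition with a linear transformation

Now let $f$ be proper nearly convex on $\mathbb R^n$, let $g$ be proper nearly concave on $\mathbb R^m$, and let $A\in\mathbb R^{m\times n}$. Put
$$v_A(\tau,y)=\inf_x[\tau f(x)-g(\tau Ax-y)],\qquad d_A(\tau,y)=\sup_w\{w^Ty+g^*(w)-\tau f^*(A^*w)\},$$
and $Y^A_\tau=\tau A(\operatorname{dom}f)-\operatorname{dom}g$. Define $M^A_\tau$, $\Omega^A_\tau$, $T^A_R$ and regularity from these data as before. In particular,
$$\Omega^A_1=A(\operatorname{ri}(\operatorname{cl}\operatorname{dom}f))-\operatorname{ri}(\operatorname{cl}\operatorname{dom}g).$$
Statement $(*)$ holds with $\tau AK-L$ in place of $\tau K-L$, for the same reason as before.

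**Theorem 4.1.** *With this notation, Lemma 3.1 and Theorems 3.1 and 3.2 hold for every $A$.*

**Proof.** We use the reduction from Section 4 of [2]. Define $\tilde f(x,z)=f(x)$ if $z=Ax$ and $\tilde f(x,z)=+\infty$ otherwise, and let $\tilde g(x,z)=g(z)$. These functions are proper and have the same constants as $f$ and $g$. They also inherit Borel measurability and the $F_\sigma$ property of the epigraphs.

We have $\tilde g^*(u,w)=-\infty$ for $u\ne0$, while $\tilde g^*(0,w)=g^*(w)$ and $\tilde f^*(0,w)=f^*(A^*w)$. Consequently,
$$\tilde v(\tau,(y',y))=v_A(\tau,y),\qquad\tilde d(\tau,(y',y))=d_A(\tau,y),\qquad\tilde Y_\tau=\mathbb R^n\times Y^A_\tau,$$
and the two suprema are attained simultaneously. Thus the regular numbers are the same. Finally, $\tilde T_R\subseteq T^A_R\subseteq\tilde T_{R+1}$, by projection and by taking the product with a unit ball. The assertions follow from Section 3. □

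Call $A$ *exceptional* if the equality
$$\inf_x[f(x)-g(Ax-y)]=\max_w\{w^Ty+g^*(w)-f^*(A^*w)\}$$
fails for some $y\in\Omega^A_1$, either through a gap or through non-attainment. Denote the set of exceptional matrices by $\mathcal N(f,g)$.

Let $s$ and $t$ be the suprema of $\dim K$ and $\dim L$ over all admissible pairs of compact sets. If $f$ and $g$ are Borel, then
$$s=\dim(\operatorname{dom}f),\qquad t=\dim(\operatorname{dom}g).$$
This holds because the domains are countable unions of Borel level sets, and the dimension of a Borel set is the supremum of the dimensions of its compact subsets.

**Theorem 4.2.** *Let $f$ be proper nearly convex on $\mathbb R^n$ and $g$ proper nearly concave on $\mathbb R^m$, with arbitrary constants.*

*(a) If $s+t>m$, then $\dim\mathcal N(f,g)\le mn+m-s-t$. In particular, $\mathcal N(f,g)$ is Lebesgue null.*

*(b) If $m=n$ and $s+t>2n-1$, then $\dim\{\tau>0:\tau I\in\mathcal N(f,g)\}\le2n-s-t$.*

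**Proof.** Take an admissible pair of compact sets and put $e=\dim K+\dim L$. Let $\mathcal B$ be the set of matrices $A$ for which $AK-L$ is null in $\mathbb R^m$.

Suppose that $\gamma A\notin\mathcal B$ for all $\gamma\in\Gamma$. Then $M^A_\gamma=\mathbb R^m$, and $(*)$ gives $\Gamma\cap(1,2)\subseteq T^A_R$ for some $R$. By Lemma 2.2(a), the number $1$ is recurrent for $T_R^A$, and by Theorem 4.1 it is regular. Hence
$$\mathcal N(f,g)\subseteq\bigcup_{\gamma\in\Gamma}\gamma^{-1}\mathcal B.\tag{4}$$

(a) Choose the pair with $e>m$. Up to a linear isomorphism, $(x,z)\mapsto Ax-z$ is the orthogonal projection onto the orthogonal complement of the graph of $A$. The map sending $A$ to this complement is a diffeomorphism onto an open set of $m$-dimensional subspaces of $\mathbb R^{n+m}$. Theorem 2.2(a) and (c), applied to $K\times L$, give $\dim\mathcal B\le mn+m-e$. The union in (4) is countable, so the same bound holds for $\mathcal N(f,g)$. Let $e$ tend to $s+t$.

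(b) Choose the pair with $e>2n-1$. Theorem 2.2(d), applied to $L\times K$, gives $\dim\{\tau:\tau I\in\mathcal B\}\le2n-e$. Conclude from (4) in the same way. □

## 5 Sharpness of the dimension estimates

The examples below combine subgroups of the kind constructed by Erdős and Volkmann ([6]) with the Diophantine approach to exceptional projections of Kaufman and Mattila ([12]) and Falconer ([7]). What is needed here is that the projected set be a product of two nearly convex sets of prescribed dimensions.

Put $N_k=2^{k!}$ and $h_k=1/(kN_k)$.

**Lemma 5.1.** *Let $0<c\le1$ and $P_k\subseteq\mathbb R$. Assume that, for all large $k$, distinct points of $P_k$ are at least $N_k^{-c}/8$ apart, and every closed interval of length $h_{k-1}$ contains at least $h_{k-1}N_k^c/(8\cdot k!)$ of them. Then*
$$\dim\{x:\operatorname{dist}(x,P_k)\le h_k\text{ for all large }k\}\ge c.$$
*In particular, this applies to $P_k=\omega_k\mathbb Z$ when $N_k^{-c}/2\le\omega_k\le N_k^{-c}$.*

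**Proof.** Start at a large index and use intervals of radius $h_k$ centred in $P_k$ at level $k$. In the middle half of each interval of level $k-1$ choose $m_k=\lceil h_{k-1}N_k^c/(8\cdot k!)\rceil$ centres. The new intervals lie inside the old one and are separated by gaps of at least $\varepsilon_k=N_k^{-c}/16$.

We have $\log m_{k-1}\sim c\log N_{k-1}$ and $-\log(m_k\varepsilon_k)\sim\log N_{k-1}$. Theorem 2.2(e) gives the bound. The last assertion holds because $h_{k-1}N_k^c\to\infty$. □

For $c\in[0,1]$ define
$$U_c=\Big\{x\in\mathbb R:\sup_k h_k^{-1}\operatorname{dist}(x,N_k^{-c}\mathbb Z)<\infty\Big\},\qquad H_c=\bigcup_{j\ge1}j^{-1}U_c.$$
The set $U_c$ is an additive group, so $H_c$ is a vector space over $\mathbb Q$. In particular, $H_c$ is $\frac12$-convex.

**Lemma 5.2.** *The product $H_{c_1}\times\dots\times H_{c_p}$ is dense in $\mathbb R^p$ and has dimension $c=\sum c_i$. It is a countable union of compact sets, each of which can be covered by $O(N_k^c)$ balls of radius $O(h_k)$ as $k\to\infty$.*

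**Proof.** The group $U_{c_i}$ is the union over $j\in\mathbb N$ of the compact sets
$$\{x\in[-j,j]:\operatorname{dist}(x,N_k^{-c_i}\mathbb Z)\le jh_k\text{ for all }k\}.$$
This gives the covering statement, and with it the upper bound for the dimension. Lemma 5.1 and Theorem 2.2(a) give the lower bound. Each factor is a non-zero $\mathbb Q$-subspace (note that $\mathbb Z\subseteq U_0$), and is therefore dense. □

**Theorem 5.1.** *Let $s\in[0,n]$ and $t\in[0,m]$. In each case below there are $\frac12$-convex $F_\sigma$ sets $F\subseteq\mathbb R^n$ and $G\subseteq\mathbb R^m$, of dimensions $s$ and $t$, such that $\mathcal N=\mathcal N(\delta_F,-\delta_G)$ has the stated property.*

*(a) If $s+t\le m$, every matrix belongs to $\mathcal N$.*

*(b) If $s+t>m$, $0<s<n$ and $0<t<m$, then $\dim\mathcal N=mn+m-s-t$.*

*(c) If $m=n$ and $s+t\le2n-1$, then $\tau I\in\mathcal N$ for every $\tau>0$.*

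*(d) If $m=n$, $s+t>2n-1$ and $s,t<n$, then $\dim\{\tau>0:\tau I\in\mathcal N\}=2n-s-t$.*

**Proof.** We take $F=\prod_{i=1}^nH_{a_i}$ and $G=\prod_{i=1}^mH_{b_i}$, with $\sum a_i=s$ and $\sum b_i=t$. As $G$ is dense, $\Omega_1^A=\mathbb R^m$, and the dual value is always $0$, attained at $w=0$. The primal value is $0$ for $y\in AF-G$ and $+\infty$ otherwise. Thus
$$A\in\mathcal N\iff AF-G\ne\mathbb R^m.\tag{5}$$

(a) By Lemma 5.2, $AF-G$ is a countable union of sets whose measure is $O(N_k^{s+t}h_k^m)=O(k^{-m})$ as $k\to\infty$. So it is null, and (5) applies.

(b) By Theorem 4.2 only the lower bound is needed. For small $\varepsilon>0$ put $a_1=\min\{s,1-\varepsilon\}$ and $b_1=\min\{t,1-\varepsilon\}$. Distribute $s-a_1$ and $t-b_1$ equally among the remaining $a_i$ and $b_i$. Then all exponents lie in $[0,1)$ and $a_1+b_1\ge1$. Write $(c_1,\dots,c_{m+n})=(b_1,\dots,b_m,a_1,\dots,a_n)$.

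Let $\Theta$ be the set of $\zeta=(\xi,\eta)\in\mathbb R^m\times\mathbb R^n$ with $\xi_1=1$ and
$$\lim_{k\to\infty}\ \min_{N_k\le\rho\le2N_k}\ \max_i\ \operatorname{dist}(\rho\zeta_i,N_k^{c_i}\mathbb Z)=0.$$
Each minimum is continuous in $\zeta$, so $\Theta$ is Borel.

*Step 1: if $(\xi,\eta)\in\Theta$ and $A^*\xi=\eta$, then $A\in\mathcal N$.*

Let $\rho_k$ attain the minima, and let $p\in\prod U_{c_i}$. For each $i$ and $k$ write
$$\rho_k\zeta_i=jN_k^{c_i}+e,\qquad p_i=lN_k^{-c_i}+e',$$
with integers $j,l$, where $e\to0$ and $e'=O(h_k)$. Since $jN_k^{c_i}=O(N_k)$,
$$\rho_k\zeta_ip_i-jl=jN_k^{c_i}e'+ep_i\longrightarrow0.$$
Hence $\zeta^Tp$ lies in the Borel set $S=\{r\in\mathbb R:\cos(2\pi\rho_kr)\to1\}$.

The integral of $\cos(2\pi\rho_kr)$ over a bounded measurable subset of $S$ tends to the measure of that subset. It also tends to $0$, by the Riemann–Lebesgue lemma. So $S$ is null. It follows that
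$$\xi^T(AF-G)=\zeta^T(G\times F)\subseteq\bigcup_{j\ge1}j^{-1}S$$
is null. As $\xi\ne0$, (5) gives $A\in\mathcal N$.

*Step 2: $\dim\Theta\ge m+n-s-t$.*

Put $c=2-a_1-b_1\in(0,1]$ and
$$P_k=\Big\{N_k^{a_1-b_1}\frac jl:\ l\text{ prime},\ N_k^{1-b_1}\le l\le2N_k^{1-b_1},\ j\in\mathbb Z,\ l\nmid j\Big\}.$$
The fractions are reduced, so different pairs $(j,l)$ give points at least $N_k^{-c}/4$ apart. For large $k$, the prime number theorem provides at least $N_k^{1-b_1}/(2\cdot k!)$ values of $l$. Each of them contributes at least $h_{k-1}N_k^{1-a_1}/4$ points to any interval of length $h_{k-1}$. By Lemma 5.1, the set $X$ of numbers within $h_k$ of $P_k$ for all large $k$ has dimension at least $c$.

Fix $\eta_1\in X$. For large $k$ choose an approximating pair $(j,l)$ and put $\rho_k=lN_k^{b_1}\in[N_k,2N_k]$. Then
$$\rho_k\xi_1\in N_k^{b_1}\mathbb Z,\qquad\operatorname{dist}(\rho_k\eta_1,N_k^{a_1}\mathbb Z)\le2/k.$$
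For each remaining coordinate $i$, apply Lemma 5.1 to the lattices $(N_k^{c_i}/\rho_k)\mathbb Z$. This gives a set of values $\zeta_i$, of dimension at least $1-c_i$, with $\operatorname{dist}(\rho_k\zeta_i,N_k^{c_i}\mathbb Z)\le2/k$ for all large $k$. The product of these sets lies in the section of $\Theta$ over $\eta_1$. Theorem 2.2(a) now gives
$$\dim\Theta\ge\sum_{i=1}^{m+n}(1-c_i)=m+n-s-t.$$

*Step 3: passage to matrices.*

If $m=1$, Steps 1 and 2 finish the proof. Otherwise write $\xi=(1,\xi')$ and regard $\Theta$ as a subset of $\mathbb R^{m-1}\times\mathbb R^n$. For $\Lambda\in\mathbb R^{n\times(m-1)}$ put
$$\Theta_\Lambda=\{\eta-\Lambda\xi':(\xi',\eta)\in\Theta\}.$$
As in the proof of Theorem 4.2, the maps $(\xi',\eta)\mapsto\eta-\Lambda\xi'$ correspond to an open set of orthogonal projections. Since $m+n-s-t<n$, Theorem 2.2(b) gives $\dim\Theta_\Lambda\ge m+n-s-t$ for almost every $\Lambda$.

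By Step 1, $A$ is exceptional whenever $A^*=[\,\theta\mid\Lambda\,]$ with $\theta\in\Theta_\Lambda$. Theorem 2.2(a) yields
$$\dim\mathcal N\ge n(m-1)+m+n-s-t=mn+m-s-t.$$

(c), (d) Take $a_1=\max\{0,s-n+1\}$ and $b_1=\max\{0,t-n+1\}$, and distribute the remainders equally among the other exponents. The first coordinates of the points of $\tau F-G$ form the set $\tau H_{a_1}-H_{b_1}$.

In case (c) we have $a_1+b_1\le1$, so this set is null for every $\tau$, by the proof of (a).

In case (d) we have $a_1,b_1\in(0,1)$ and $a_1+b_1>1$. By (b) with $m=n=1$, the numbers $\tau$ with $\tau H_{a_1}-H_{b_1}\ne\mathbb R$ form a set of dimension $2-a_1-b_1=2n-s-t$. This set is symmetric about $0$, so (5) gives the lower bound. Theorem 4.2(b) gives the upper bound. □

**Remark 5.1.** The failure of duality can also occur with both values finite. For an exceptional $A$ as above, choose $y\notin AF-G$. Put $g(z+ry)=-|r|$ for $z\in G$ and $r\in\mathbb Q$, and $g=-\infty$ elsewhere. This function is Borel and nearly concave, and its domain has dimension $t$. For $x\in F$, the relation $Ax-y=z+ry$ forces $r=-1$, and $x=0$ is feasible. So with $f=\delta_F$ we get $v_A(1,y)=1$ and $d_A(1,y)=0$.

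## 6 Conclusions

Fenchel's theorem for proper nearly convex and nearly concave functions does not require either domain or either epigraph to have a relative interior point. The epigraph conditions of [2] can be replaced by one boundedness condition, valid for arbitrary constants. This condition is exactly what is needed for strong duality under all dilations and qualified translations.

For Borel functions, feasibility on a set of perturbations of positive measure already gives strong duality for almost every dilation and every qualified translation. If the domains of Borel functions have dimensions with $s+t>m$, the same conclusion holds for almost every linear transformation. This threshold cannot be lowered, and the bound on the exceptional set is attained throughout the range $0<s<n$, $0<t<m$, $s+t>m$.
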